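# A Müntz-Type Theorem for Spline Networks with Prescribed Weights and Integer Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be a continuous piecewise polynomial with finitely many knots such that $\sigma(t)/t^m$ has distinct finite limits at $\pm\infty$ for some integer $m\ge0$. Examples are the ramp sigmoid and the ReLU. Let $v_1,v_2,\dots\in\mathbb R^s\setminus\{0\}$, $s\ge2$, satisfy $\sum|v_i|^{-p}<\infty$ for some $p>0$, as distinct integer vectors do. For compact $K$ with nonempty interior, we prove that there are integers $k_i$ for which the functions $\sigma(\langle\cdot,v_i\rangle+k_i)$ span a dense subspace of $C(K)$ if and only if
$$\sum_i\big|P(v_i/|v_i|)\big|=\infty$$
for every nonzero homogeneous polynomial $P$. If one such series converges, even real thresholds adapted to the target function do not give density. Under the same assumptions, we characterize the weight sets that give density when all integer thresholds are allowed. Necessity follows from a lower bound, with sharp exponent, in which a neuron of direction $\theta$ is counted with weight $|P(\theta)|$.

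## 1. Introduction

Cybenko [3] proved that networks with one hidden layer and a continuous sigmoidal activation approximate every continuous function on a compact set. Chui and Li [2] showed that integer weights and integer thresholds suffice, and that the weights may be confined to the integer multiples of a suitable set of directions. Their argument passes through ridge functions, for which the density problem has a complete answer. By the theorem of Vostrecov and Kreines [13] and Lin and Pinkus [7], ridge functions with given directions span a dense subspace of $C(\mathbb R^s)$ exactly when no nonzero homogeneous polynomial vanishes on those directions.

That criterion allows unlimited resolution in each direction. The same is true of the density theorems for restricted weights in [4, 5], which keep a continuum of thresholds; see [6, 12] for the general theory. Our purpose is to find out how far the parameters in [2] can be thinned when this freedom is removed. For spline activations of sigmoidal type and weight sets of polynomial growth, which include all sets of integer vectors, we obtain an exact answer. It is no longer enough that the directions avoid lying on an algebraic cone. They must not approach one too quickly, and, as in Müntz's theorem, the dividing line is the divergence of a series.

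We know of no earlier necessary and sufficient condition in this setting. Williams et al. [14] obtain density by adjusting only the thresholds, but their weights are sampled uniformly from a cube. Lower bounds for prescribed hidden parameters are given by Mao and Xu [9] on the sphere and by Liu, Mao and Xu [8] on bounded domains. The bound in [9] depends on the number and separation of the parameters, and tends to zero as neurons are added. So does the familiar bound obtained by restricting a network to a line (cf. [15]). Our bound needs no separation, allows arbitrary thresholds and coefficients, and can stay positive as the number of neurons tends to infinity.

Section 2 states the density theorem and constructs the thresholds. Section 3, the main part of the paper, proves the lower bound. Section 4 completes the proof of the density theorem, treats the networks of [2] in which all integer thresholds are available, and discusses the hypotheses.

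## 2. Approximation with One Threshold per Weight

Throughout, $s\ge2$, and $v^*=v/|v|$ for $v\in\mathbb R^s\setminus\{0\}$. A *form* is a nonzero real homogeneous polynomial in $s$ variables. A *spline* is a piecewise polynomial on $\mathbb R$ with finitely many knots.

Let $m\ge0$ be an integer and $a_+\ne a_-$. Put $h(t)=a_+t^m$ for $t\ge0$ and $h(t)=a_-t^m$ for $t<0$. We call $\sigma\in C(\mathbb R)$ *admissible* if, for some such $h$ and some $0<\alpha<1$,
$$|\sigma(t)-h(t)|\le C(1+|t|)^{m-\alpha},\qquad t\in\mathbb R. \tag{2.1}$$
This is a variant of the higher order sigmoidal functions of Mhaskar and Micchelli [10]. A continuous spline is admissible exactly when $\sigma(t)/t^m$ has distinct finite limits at $\pm\infty$ for some $m$. Examples are the ramp $\min(1,t_+)$, the ReLU $t_+$, its powers, and the leaky ReLU. The logistic function is admissible but is not a spline.

**Theorem 2.1.** *Let $\sigma$ be an admissible spline and $K\subset\mathbb R^s$ a compact set with nonempty interior. Let $(v_i)_{i\ge1}$ be a sequence of nonzero vectors, with repetitions allowed, such that*
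$$\sum_i|v_i|^{-p}<\infty\quad\text{for some }p>0. \tag{2.2}$$
*Then the following are equivalent.*

(a) *$\sum_i|P(v_i^*)|=\infty$ for every form $P$.*

(b) *There are $k_i\in\mathbb Z$ such that $\operatorname{span}\{\sigma(\langle\cdot,v_i\rangle+k_i):i\ge1\}$ is dense in $C(K)$.*

(c) *The set of all sums $\sum_{i=1}^nc_i\sigma(\langle\cdot,v_i\rangle+b_i)$, with $n\ge1$ and $b_i,c_i\in\mathbb R$, is dense in $C(K)$.*

*Moreover, (a) implies (b) for every admissible $\sigma$ and every compact $K$, with integers $k_i$ that depend only on the sequence $(v_i)$.*

Clearly (b) implies (c). We now prove that (a) implies (b), in the stated generality.

The thresholds are assigned in stages $l=1,2,\dots$. At stage $l$, partition the unit sphere into $O(2^{l(s-1)})$ cells of diameter at most $2^{-l}$. Call an index $i$ *available* if $k_i$ has not yet been assigned and $|v_i|\ge2^l$. Call a cell *full* if it contains $v_i^*$ for at least $2\cdot4^l+1$ available indices. In each full cell choose distinct available indices $i(j)$, $|j|\le4^l$, and set
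$$k_{i(j)}=-\big\lfloor j2^{-l}|v_{i(j)}|\big\rfloor .$$
Indices that are never chosen receive the threshold $0$.

If $v_i^*$ is not in a full cell of stage $l$, then $i$ was chosen earlier, or $|v_i|<2^l$, or $i$ is one of at most $2\cdot4^l$ available indices in its cell. By (2.2), with $q=\max(p,s+1)$,
$$\#\{i: v_i^*\text{ is not in a full cell of stage }l\}\le C2^{ql}. \tag{2.3}$$

Suppose that a nonzero real measure $\mu$ on $K$ annihilates the span in (b). Some moment of $\mu$ is nonzero, so for some $d\ge0$,
$$Q(\xi)=\int_K\langle x,\xi\rangle^d\,d\mu(x)$$
is a form. Let $\rho=\max_K|x|$, and choose $\eta\in C_c^\infty(\mathbb R)$ with $\eta(t)=t^d$ for $|t|\le\rho$. Since $h^{(m+1)}=m!(a_+-a_-)\delta_0$, the function $\gamma=\eta^{(m+1)}/(m!(a_+-a_-))$ satisfies $h*\gamma=\eta$.

Let $l$ be so large that $\operatorname{supp}\gamma\subset[-2^l,2^l]$, and let $\theta$ lie in a full cell of stage $l$. For $x\in K$ and $j2^{-l}\in\operatorname{supp}\gamma$, put $t=\langle x,\theta\rangle$, $u_j=t-j2^{-l}$ and $R_j=|v_{i(j)}|$. Then
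$$\langle x,v_{i(j)}\rangle+k_{i(j)}=R_j(u_j+e_j),\qquad |e_j|\le(\rho+1)2^{-l}.$$
The $u_j$ are bounded and $R_j\ge2^l$, so (2.1) gives
$$\big|R_j^{-m}\sigma(R_j(u_j+e_j))-h(u_j+e_j)\big|\le C(1+2^l|u_j|)^{-\alpha}.$$
The same bound holds for $|h(u_j+e_j)-h(u_j)|$. Indeed, this difference is $O(2^{-l})$ if $m\ge1$, and if $m=0$ it vanishes unless $|u_j|\le(\rho+1)2^{-l}$.

The function $b\mapsto\gamma(b)h(t-b)$ has bounded variation, uniformly for $|t|\le\rho$. Hence its Riemann sum with step $2^{-l}$ equals $t^d+O(2^{-l})$. There are $O(2^l)$ relevant values of $j$, and summing the errors yields
$$\Big|\langle x,\theta\rangle^d-2^{-l}\sum_j\gamma(j2^{-l})R_j^{-m}\,\sigma\big(\langle x,v_{i(j)}\rangle+k_{i(j)}\big)\Big|\le C2^{-\alpha l},\qquad x\in K.$$
Integration against $\mu$ gives $|Q(\theta)|\le C2^{-\alpha l}$. By (2.3), the inequality $|Q(v_i^*)|\le C2^{-\alpha l}$ fails for only $O(2^{ql})$ indices. Therefore $\sum_i|Q(v_i^*)|^J<\infty$ for every integer $J>q/\alpha$. This contradicts (a) for $P=Q^J$, and (b) follows from the Hahn–Banach theorem.

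The remaining implication requires the result of the next section.

## 3. A Lower Bound for Ridge Splines

Let $r\ge0$ be an integer. A *ridge spline of degree $r$* is a finite sum
$$N(x)=p_0(x)+\sum_i\sigma_i(\langle x,\theta_i\rangle). \tag{3.1}$$
Here $p_0$ is a polynomial of degree at most $r$, the $\theta_i$ are unit vectors, and each $\sigma_i$ is a polynomial of degree at most $r$ on either side of a single knot $b_i$. Directions may be repeated, and no continuity at the knots is required.

**Theorem 3.1.** *Let $P$ be a nonconstant form, $B\subset\mathbb R^s$ an open ball, and $\ell=4s+9r+9$. Let $f\in C^\infty(\mathbb R^s)$, and suppose that $P(\partial)^\ell f$ does not vanish identically on $B$. Then there is $c=c(f,P,r,B)>0$ such that every ridge spline (3.1) satisfies*
$$\|f-N\|_{L^\infty(B)}\ge c\Big(1+\sum_i|P(\theta_i)|\Big)^{-r-1}. \tag{3.2}$$

One may take $f=P^\ell$, because $Q(\partial)Q$ is a positive constant for every form $Q$.

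The exponent in (3.2) is sharp for every polynomial $f$ to which the theorem applies. Such an $f$ is a finite sum of ridge polynomials. Approximating each of them by a spline with $n$ equally spaced knots gives error $O(n^{-r-1})$ with $\sum|P(\theta_i)|=O(n)$.

For linear $P$, one can prove (3.2) by restricting $N$ to a line that meets few knot hyperplanes. This fails in general. For $P=\xi_1^2+\xi_2^2-\xi_3^2$, a ridge spline with $\sum|P(\theta_i)|=0$ can have closely spaced knots on every line through $B$.

We shall instead construct a function orthogonal to $N$. As is well known in tomography (cf. [11]), the projections of $P(\partial)\varphi$ vanish in the directions of the cone $P=0$. We start from such a function and correct it on the knot hyperplanes by terms of high frequency, which have little effect on its integral against $f$. Removing low frequencies by means of tall periodic bumps is a classical device, familiar from Menshov's correction theorem (cf. [1]).

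We fix some notation. After a translation, a dilation and a normalization, $B$ is the unit ball and $|P|\le1$ on the unit sphere $\mathbb S^{s-1}$. Put
$$d=\deg P,\qquad L=2s+4r+4,\qquad A=1+\sum_i|P(\theta_i)|,\qquad D=-\mathrm i\partial .$$
On $Z=\mathbb S^{s-1}\times\mathbb R$ define
$$w(\theta,b)=P(\theta)^2(1-b^2)_+ .$$
A function $F$ on $Z$ is *even* if $F(-\theta,-b)=F(\theta,b)$. We write $F\simeq\tilde F$ if
$$\partial_b^jF(\theta_i,b_i)=\partial_b^j\tilde F(\theta_i,b_i)\qquad\text{for all } i \text{ and } 0\le j\le r.$$

The Radon transform $\mathcal Rg(\theta,b)$ is the integral of $g$ over the hyperplane $\langle x,\theta\rangle=b$. It is even, and for Schwartz functions $g$,
$$\int\mathcal Rg(\theta,b)e^{-\mathrm i\tau b}\,db=\hat g(\tau\theta),\qquad \mathcal R(\partial^\beta g)=\theta^\beta\partial_b^{|\beta|}\mathcal Rg. \tag{3.3}$$
Each $C^\nu(Z)$ norm of $\mathcal Rg$ is bounded by a Schwartz seminorm of $g$.

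Let $\|g\|_+$ be the norm in $W^{r+1,1}(\mathbb R^s)$ and $\|g\|_-$ the norm in $H^{-s-1}(\mathbb R^s)$. For each $\theta$, Fubini's theorem shows that $g\mapsto\mathcal Rg(\theta,\cdot)$ is bounded from $W^{r+1,1}(\mathbb R^s)$ to $W^{r+1,1}(\mathbb R)\subset C^r(\mathbb R)$. Thus a relation $\mathcal Rg\simeq F$ passes to limits when $g$ converges in $\|\cdot\|_+$ and $F$ converges in $C^r(Z)$.

An *atom of size $T\ge2$* is an even function $a\in C^\infty(Z)$ with
$$\operatorname{supp}a\subset\{w\ge1/T\},\qquad \|a\|_{C^\nu}\le C_\nu T^\nu\quad(\nu\ge0),$$
where $(C_\nu)$ is a fixed sequence. Constants below may depend on $s$, $r$, $P$, this sequence, and the orders of differentiation and decay. They do not depend on $N$, $A$, $T$ or $\lambda$.

**Lemma 3.1.** *Let $a$ be an atom of size $T$ and let $\lambda\ge T^3$. There are $g\in C_c^\infty(B)$ and an even $E\in C_c^\infty(\mathbb S^{s-1}\times(-1,1))$ such that $\mathcal Rg\simeq a+w^LE$ and*
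$$\|g\|_+\le CT^{2s-1}(AT\lambda)^{r+1},\qquad \|g\|_-+\|E\|_{C^{L+s+2}}\le C/\lambda .$$

*Proof.* Put $n=AT$. An even partition of unity on the sphere at scale $1/T$ splits $a$ into $O(T^{s-1})$ atoms, with enlarged constants $C_\nu$. Each is supported where $|\langle\theta,e\rangle|\ge1-1/(4T)$ for some unit vector $e$. Since $T^{s-1}\le\lambda^{s/2}$, it suffices to treat one such atom and obtain
$$\|g\|_+\le CT^s(n\lambda)^{r+1},\qquad \|g\|_-+\|E\|_{C^{L+s+2}}\le C\lambda^{-s/2-1}. \tag{3.4}$$

Write $\theta_e=\langle\theta,e\rangle$ and $\xi_e=\langle\xi,e\rangle$. The hyperplane $(\theta,b)$ meets the line $\mathbb Re$ at $te$, where $t=b/\theta_e$. Define
$$\tilde a(\theta,t)=|\theta_e|\,a(\theta,t\theta_e).$$
On $\operatorname{supp}a$ we have $|b|\le1-1/(2T)$, so $\tilde a$ is supported in $|t|\le1-1/(4T)$. It satisfies $\tilde a(-\theta,t)=\tilde a(\theta,t)$, and its derivatives of order $\nu$ are $O(T^\nu)$. Extend it to $\xi\ne0$ by $\tilde a(\xi,t)=\tilde a(\xi^*,t)$.

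*Step 1: An oscillating function with the same data.* At most $n$ of the points $(\theta_i,b_i)$ lie in $\operatorname{supp}a$, since $|P(\theta_i)|\ge1/T$ there. Modulo $2\pi$, the corresponding numbers $\lambda b_i/\langle\theta_i,e\rangle$ therefore miss an open arc of length $2\pi/n$. By rescaling a fixed bump, choose a smooth $2\pi$-periodic function $\varrho\ge0$ of mean $1$, supported in the middle half of this arc. Then $\chi(t)=1-\varrho(\lambda t)$ satisfies
$$\chi(t)=\sum_{j\ne0}\gamma_je^{\mathrm ij\lambda t},\qquad|\gamma_j|\le1,\qquad \int_{-1}^1|\chi^{(\nu)}|\le C(n\lambda)^\nu\quad(\nu\ge0). \tag{3.5}$$
The function $u(\theta,b)=a(\theta,b)\chi(b/\theta_e)$ is smooth and even, and $u\simeq a$. Its Fourier transform in $b$, at $\tau\neq0$, equals $U(\tau\theta)$, where
$$U(\xi)=\int\tilde a(\xi,t)\chi(t)e^{-\mathrm i\xi_et}\,dt .$$

*Step 2: Inversion of the high frequencies.* Fix an even $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$, and define $g_0$ by
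$$\hat g_0(\xi)=\big(1-\zeta(|\xi|/\lambda)\big)U(\xi).$$
Since $|\xi_e|\ge|\xi|/2$ on the support of $U$, integration by parts in $t$ shows that $g_0$ is a Schwartz function. Also $|\hat g_0|\le C$, and $\hat g_0=0$ for $|\xi|\le\lambda/4$. Hence
$$\|g_0\|_-\le C\lambda^{-s/2-1}. \tag{3.6}$$

Let $\psi(\xi)=\zeta(|\xi|/2)-\zeta(|\xi|)$, which is supported in $\frac14\le|\xi|\le1$. Then $g_0=\sum_\kappa g_\kappa$, where $\kappa=\lambda,2\lambda,4\lambda,\dots$ and $\hat g_\kappa(\xi)=\psi(\xi/\kappa)U(\xi)$. Explicitly,
$$g_\kappa(x)=\kappa^s\int\chi(t)\,\Psi_t\big(\kappa(x-te)\big)\,dt,\qquad \hat\Psi_t=\psi\,\tilde a(\cdot,t). \tag{3.7}$$
The derivative bounds on $\tilde a$ give, for all $\beta$ and $M$,
$$|\partial^\beta\Psi_t(z)|\le C(1+|z|/T)^{-M}. \tag{3.8}$$
With (3.5), this yields $\|\partial^\beta g_\kappa\|_{L^1}\le CT^s\kappa^{|\beta|}$.

For large $\kappa$ we use instead
$$U(\xi)=(\mathrm i\xi_e)^{-r-2}\int\partial_t^{r+2}\big(\tilde a(\xi,t)\chi(t)\big)e^{-\mathrm i\xi_et}\,dt .$$
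By Leibniz's rule, $g_\kappa$ is $\kappa^{-r-2}$ times a linear combination of expressions (3.7), in which $\chi$ is replaced by $\chi^{(r+2-j)}$ and $\hat\Psi_t$ by $\psi\,\xi_e^{-r-2}\partial_t^j\tilde a$, for $0\le j\le r+2$. These kernels satisfy (3.8) with an additional factor $T^j\le(n\lambda)^j$. Combining the two estimates, we get
$$\|g_\kappa\|_+\le CT^s\kappa^{r+1}\min\{1,(n\lambda/\kappa)^{r+2}\}.$$
Summation over $\kappa$ gives
$$\|g_0\|_+\le CT^s(n\lambda)^{r+1}. \tag{3.9}$$

*Step 3: The low frequencies.* Call a function on $Z$ *negligible* if each of its $C^\nu$ norms is $O(\lambda^{-M})$ for every $M$. By (3.3) and (3.5), the even function $u_0=u-\mathcal Rg_0$ is
$$u_0(\theta,b)=\frac1{2\pi}\sum_{j\ne0}\gamma_j\int\zeta(\tau/\lambda)e^{\mathrm i\tau b}\int\tilde a(\theta,t)e^{\mathrm i(j\lambda-\tau\theta_e)t}\,dt\,d\tau .$$
Each derivative in $(\theta,b)$ costs a factor $O(\lambda)$. Since $|j\lambda-\tau\theta_e|\ge|j|\lambda/2$, each integration by parts in $t$ gains a factor $O(T/(|j|\lambda))=O(|j|^{-1}\lambda^{-2/3})$. Thus $u_0$ is negligible. It is supported where $P(\theta)^2\ge1/T$, so $P^{-2L}u_0$ is smooth and negligible too.

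*Step 4: Restriction to the ball.* Define a Schwartz function $G$ by $\hat G=P^{-2L}\hat g_0$, so that $g_0=P(D)^{2L}G$. As in (3.7),
$$G(x)=\sum_\kappa\kappa^{s-2dL}\int\chi(t)\,\Phi_t\big(\kappa(x-te)\big)\,dt,\qquad \hat\Phi_t=P^{-2L}\psi\,\tilde a(\cdot,t).$$
The kernels $\Phi_t$ satisfy (3.8) with an additional factor $T^L$.

If $|x|\ge1-1/(8T)$ and $|t|\le1-1/(4T)$, then $|x-te|\ge|x|/(8T)$. Since $\kappa\ge T^3$, it follows that
$$\kappa|x-te|/T\ge\kappa^{1/3}|x|/8 .$$
Hence $|\partial^\beta G(x)|\le C(\lambda|x|)^{-M}$ for these $x$ and all $\beta$ and $M$.

Choose a smooth cutoff $\eta$ equal to $1$ for $|x|\le1-1/(8T)$, supported in $|x|\le1-1/(16T)$, and with derivatives of order $\nu$ of size $O(T^\nu)$. Every Schwartz seminorm of $G_1=(1-\eta)G$ is then $O(\lambda^{-M})$ for every $M$. Put
$$g=P(D)^{2L}(\eta G)=g_0-P(D)^{2L}G_1\in C_c^\infty(B).$$
By (3.6) and (3.9), $g$ satisfies its bounds in (3.4). By (3.3),
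$$\mathcal Rg-u=P(\theta)^{2L}E_0,\qquad E_0=-P^{-2L}u_0-D_b^{2dL}\mathcal RG_1,$$
and $E_0$ is even and negligible.

The function $\mathcal Rg-u$ vanishes for $|b|>1-1/(16T)$. So does $E_0$, because $\{P\ne0\}$ is dense in the sphere. Therefore $E=(1-b^2)^{-L}E_0$, extended by zero, is smooth, even and negligible. Finally, $\mathcal Rg=u+w^LE\simeq a+w^LE$. ∎

The error in Lemma 3.1 contains the factor $w^L$, which allows it to be removed by iteration. Let $X$ be the Banach space of even functions in $C^{L+s+2}(Z)$ that vanish for $|b|\ge1$.

**Lemma 3.2.** *For every $F\in X$ and $0<\varepsilon<1$ there is $g\in W^{r+1,1}(\mathbb R^s)$, supported in $\overline B$, such that*
$$\mathcal Rg\simeq w^LF,\qquad \|g\|_-\le\varepsilon\|F\|_X,\qquad \|g\|_+\le C_\varepsilon A^{r+1}\|F\|_X,$$
*where $C_\varepsilon$ depends only on $\varepsilon$, $s$, $r$ and $P$.*

*Proof.* Multiply $F(y^*,b)$ by a fixed smooth function of $|y|$ that is supported in $(\frac12,2)$ and equals $1$ at $|y|=1$. This extends $F$ to an even function with compact support in $(-\pi,\pi)^{s+1}$. Its Fourier series gives, for $z=(\theta,b)\in Z$ with $|b|\le1$,
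$$F(z)=\sum_{\omega\in\mathbb Z^{s+1}}c_\omega\cos\langle\omega,z\rangle,\qquad \sum_\omega|c_\omega|(1+|\omega|)^L\le C\|F\|_X .$$

Fix a smooth $\vartheta$ supported in $[\frac12,2]$ with $\sum_{k\ge0}\vartheta(2^kt)=1$ for $0<t\le1$. Then
$$a_{k,\omega}(z)=(2^kw(z))^L\,\vartheta(2^kw(z))\cos\langle\omega,z\rangle$$
is an atom of size $T_{k,\omega}=2^{k+1}(1+|\omega|)$, with constants $C_\nu$ independent of $k$ and $\omega$. Moreover,
$$w^LF=\sum_{k,\omega}c_\omega2^{-kL}a_{k,\omega},\qquad \sum_{k,\omega}|c_\omega|2^{-kL}T_{k,\omega}^{L-1}\le C\|F\|_X. \tag{3.10}$$
The first series converges in $C^r(Z)$, since $r\le L-1$.

Let $\Lambda\ge1$, and apply Lemma 3.1 to $a_{k,\omega}$ with $\lambda=\Lambda T_{k,\omega}^3$. By the choice of $L$, the first bound of that lemma becomes $C(A\Lambda)^{r+1}T_{k,\omega}^{L-1}$. Summing with the coefficients in (3.10), we obtain $g(F)$ supported in $\overline B$ and $E(F)\in X$ such that
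$$\mathcal Rg(F)\simeq w^L\big(F+E(F)\big),$$
$$\|g(F)\|_+\le C(A\Lambda)^{r+1}\|F\|_X,\qquad \|g(F)\|_-+\|E(F)\|_X\le C\Lambda^{-1}\|F\|_X .$$

Fix $\Lambda$ so that the last factor $C\Lambda^{-1}$ is at most $\varepsilon/2$. This choice does not depend on $N$. Put $F_0=F$ and $F_{j+1}=-E(F_j)$. Then $\|F_j\|_X\le2^{-j}\|F\|_X$ and $\mathcal Rg(F_j)\simeq w^L(F_j-F_{j+1})$. The function $g=\sum_{j\ge0}g(F_j)$ has the required properties. ∎

*Proof of Theorem 3.1.* We may assume that $f$ has compact support. Since $\ell=2L+r+1$ and $P^{r+1}$ is homogeneous of degree at least $r+1$, there is $\beta$ with $|\beta|=r+1$ such that $\partial^\beta P(D)^{2L}f\not\equiv0$ on $B$. Choose $\varphi\in C_c^\infty(B)$ with
$$\int f\,\partial^\beta P(D)^{2L}\varphi\,dx=2 .$$
By (3.3), $\mathcal R(P(D)^{2L}\varphi)=w^LF$, where $F=(1-b^2)^{-L}D_b^{2dL}\mathcal R\varphi\in X$.

Apply Lemma 3.2 to $F$. Since $\partial^\beta f\in H^{s+1}$, we can fix $\varepsilon$, independently of $N$, so small that $|\int g\,\partial^\beta f|\le1$. Set
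$$\phi=P(D)^{2L}\varphi-g,\qquad \mu=\partial^\beta\phi .$$
Then $\mathcal R\phi\simeq0$, the function $\mu$ is supported in $\overline B$, and
$$\Big|\int f\mu\Big|\ge1,\qquad\|\mu\|_{L^1}\le CA^{r+1},$$
where $C$ now depends also on $f$.

We have $\int p_0\mu=0$ because $|\beta|>\deg p_0$. For each $i$,
$$\int\sigma_i(\langle x,\theta_i\rangle)\mu(x)\,dx=\theta_i^\beta\int\sigma_i(b)\,\partial_b^{r+1}\mathcal R\phi(\theta_i,b)\,db=0 .$$
To see the last equality, integrate by parts $r+1$ times on each side of $b_i$. The boundary terms vanish because $\mathcal R\phi\simeq0$, and the remaining integrals vanish because the pieces of $\sigma_i$ have degree at most $r$. Thus $\int N\mu=0$, and
$$1\le\Big|\int(f-N)\mu\Big|\le CA^{r+1}\|f-N\|_{L^\infty(B)}.\qquad∎$$

## 4. Neural Networks with Integer Thresholds

We first finish the proof of Theorem 2.1 by showing that (c) implies (a). Suppose that $\sum_i|P(v_i^*)|<\infty$ for a form $P$. Since the sequence is infinite, $P$ is nonconstant. Let $\sigma$ have $J$ knots and pieces of degree at most $r$. Then $\sigma$ is a sum of $J$ splines of degree at most $r$ with one knot each.

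Every network in (c) is therefore a ridge spline for which the sum in (3.2) is at most $J\sum_i|P(v_i^*)|$. By Theorem 3.1, applied on a ball in $K$, these networks stay at a fixed positive distance from $P^\ell$. So (c) fails, and Theorem 2.1 is proved. This implication did not use (2.2).

For powers of the ReLU and real thresholds, the growth condition can be omitted altogether.

**Corollary 4.1.** *Let $\sigma(t)=t_+^m$ with an integer $m\ge1$, let $K$ be compact with nonempty interior, and let $(v_i)_{i\ge1}$ be any sequence of nonzero vectors. Then (a) and (c) of Theorem 2.1 are equivalent. When they hold, there is a single sequence of real thresholds $b_i$ for which the functions $\sigma(\langle\cdot,v_i\rangle+b_i)$ span a dense subspace of $C(K)$.*

*Proof.* Apply Theorem 2.1 to the vectors $i\,v_i^*$, which satisfy (2.2) with $p=2$, and use the positive homogeneity of $\sigma$. ∎

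We now allow all integer thresholds, as in [2].

**Theorem 4.1.** *Let $\sigma$ be an admissible spline and $K$ a compact set with nonempty interior. Let $V\subset\mathbb R^s\setminus\{0\}$ satisfy $\sum_{v\in V}|v|^{-p}<\infty$ for some $p>0$; in particular, $V$ may be any subset of $\mathbb Z^s\setminus\{0\}$. Then the following are equivalent.*

(a) *$\operatorname{span}\{\sigma(\langle\cdot,v\rangle+k):v\in V,\ k\in\mathbb Z\}$ is dense in $C(K)$.*

(b) *$\sum_{v\in V}|v|\,|P(v^*)|=\infty$ for every form $P$.*

(c) *$\sup_{v\in V}|v|^\delta|P(v^*)|=\infty$ for every form $P$ and every $\delta>0$.*

*Proof.* Only finitely many $v\in V$ have $|v|<1$. If (b) fails for $P$, then (c) fails for $P$ and $\delta=1$. If (c) fails for $P$ and $\delta$, then (b) fails for $P^j$ whenever $j\delta\ge p+1$. So (b) and (c) are equivalent.

Assume (b), and list each $v\in V$ exactly $\lceil|v|\rceil$ times. The resulting sequence satisfies (2.2) with exponent $p+1$, and it satisfies condition (a) of Theorem 2.1. That theorem gives density.

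Conversely, suppose that the series in (b) converges for some $P$. Multiplying $P$ by a coordinate, we may assume that it is nonconstant. Let $r$ bound the degrees of the pieces of $\sigma$, and fix a ball $B\subset K$. For each $v\in V$, the function $\sigma(\langle\cdot,v\rangle+k)$ is a polynomial of degree at most $r$ on $B$ for all but $C|v|$ integers $k$. Hence every element of the span agrees on $B$ with a ridge spline (3.1) satisfying
$$\sum_i|P(\theta_i)|\le C\sum_{v\in V}|v|\,|P(v^*)| .$$
By Theorem 3.1, $P^\ell$ is not in the closure of the span. ∎

The following examples hold for every admissible spline and every compact $K$ with nonempty interior.

1. Let $V$ consist of all nonzero $v\in\mathbb Z^3$ within distance $|v|^{0.99}$ of the cone $\xi_1^2+\xi_2^2=\xi_3^2$. The number of its elements of length at most $R$ is of order $R^{2.99}$. A form vanishes at only $O(R^2)$ lattice points of length at most $R$, so no form vanishes on $V$, and ridge functions with these directions span a dense subspace. Nevertheless, (c) of Theorem 4.1 fails with $\delta=0.01$, so the networks with weights in $V$ and integer thresholds are not dense.

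2. Let $v_j=(2^j,\lfloor2^j/j\rfloor)\in\mathbb Z^2$. For each form $P$ there is an integer $e\ge0$ such that $|P(v_j^*)|\asymp j^{-e}$ as $j\to\infty$. Thus these weights give density when all integer thresholds are allowed. One neuron per weight does not suffice, however the thresholds are chosen.

3. For $v_j=(2^j,\lfloor2^j/\log j\rfloor)$, $j\ge2$, we have instead $|P(v_j^*)|\asymp(\log j)^{-e}$. One fixed integer threshold per weight now gives density.

Theorem 4.1 also shows that density fails whenever a set $V$ as in that theorem lies in the zero set of a nonzero polynomial, homogeneous or not. Indeed, the leading form $P$ of that polynomial satisfies $P(v^*)=O(1/|v|)$ on $V$. In particular, it fails for the ramp sigmoid and $V=\{1\}\times\mathbb Z^{s-1}$, a set that satisfies the interpolation hypothesis of [2, Theorem 4.1]. The integer multipliers of the weights, which appear in the abstract of [2] and in the proof of that theorem but not in its displayed span, are therefore essential.

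The growth condition in Theorem 2.1 cannot be weakened, already in the plane. Let $R_i\ge2$ be any sequence tending to infinity with $\sum R_i^{-p}=\infty$ for all $p$, and put $v_i=(\sqrt{R_i^2-1},1)$. Then $|v_i|=R_i$, and for each form $P$ we have $|P(v_i^*)|\asymp R_i^{-e}$ for some $e\ge0$ as $i\to\infty$. So (a) holds. But on a bounded segment of the line $x_1=0$, the neurons with integer thresholds reduce to the functions $\sigma(x_2+k)$, which span a finite-dimensional space. Hence (b) fails on the unit disc.

Nor can the spline assumption be dropped from Theorem 4.1. For the logistic function, $\sigma(t+k)=\sum_{j\ge1}(-1)^{j-1}e^{jk}e^{jt}$ when $t+k<0$. Letting $k\to-\infty$, we see that a measure on $K$ annihilating all $\sigma(\langle\cdot,v\rangle+k)$ annihilates every $e^{j\langle\cdot,v\rangle}$, $j\ge1$. It then annihilates every continuous ridge function with direction $v$. The set in Example 1 therefore gives density for the logistic function, although it does not for the ramp or the ReLU.

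Finally, we have not tried to minimize the power $\ell$ in Theorem 3.1. Its least value, which may depend on the geometry of the cone $P=0$, remains to be determined.
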